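\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ma}[1]{\mathsf{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\fopt}{\langle f\rangle_{\mathrm{opt}}}

\title{An Elementary Proof of the Coreset Theorem\\ for Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large data set can often be replaced by a ``coreset'': a small weighted sample from which every value of a cost function can be read off with small relative error. Tremblay, Barthelm\'e and Amblard proved that fixed-size determinantal point processes ($m$-DPPs) produce coresets, under conditions involving only their marginal probabilities. To handle the dependence between sampled points, they appeal to the concentration theory of strongly Rayleigh measures. We prove their theorem in about a page, starting from the definition of an $m$-DPP. The dependence is handled by locating the roots of one univariate polynomial, and the deepest tool is the Gauss--Lucas theorem. The argument also gives a stronger statement: the required sample size is linear rather than quadratic in the sensitivity, and one of the two original conditions is not needed.
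\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning tasks amount to minimizing a sum with one term per datapoint. When the terms are too numerous, one would like to keep a few, reweight them, and be sure that the short sum is close to the long one for every value of the parameter. A weighted sample with this property is a coreset. Independent sampling provides coresets when each point is drawn according to its sensitivity \citep{LS10}.

\citet{TBA19} extended this guarantee to $m$-DPPs, which draw exactly $m$ points and discourage similar points from appearing together. The main obstacle is to bound the tails of a sum of dependent terms. We know of four families of tools for this purpose.
\begin{enumerate}
\item Martingales. This is the route of the original proof. An $m$-DPP is strongly Rayleigh, a property that survives conditioning on the sample size \citep{BBL09}. Building on \citet{FM92}, one deduces negative association, and from it a coupling property called stochastic covering. The coupling bounds the increments of a martingale, to which Azuma's inequality applies \citep{PP14}.

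\item Negative correlation. One may stop at negative association, which already implies Chernoff bounds \citep{PS97,DR98}. This saves the martingale but still relies on \citet{BBL09}. Recently, \citet{PC26} used linear algebra and Newton's inequality to treat the inclusion events of an $m$-DPP directly. In this approach, inclusion events control upper tails, and lower tails call for the analogous statement on exclusion events.

\item Log-concavity. The generating polynomial of an $m$-DPP is hyperbolic, hence log-concave by the theory of \citet{Gar59}. A log-concave generating polynomial is dominated by that of independent sampling with the same marginals; see \citet[Lemma~13]{AD20} and \citet[Theorem~4]{AJKPV21}.

\item Explicit Laplace transforms. For a DPP, the Laplace transform of a sum over the sample is a determinant. This leads to variance-dependent tail bounds \citep{BD14}, and to coresets that beat independent ones for suitable kernels \citep{BGST24,CMRT26}. These results require a marginal kernel, which an $m$-DPP generally does not have.
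\end{enumerate}
Our proof is closest to the third family, but it uses none of these results.

\subsection{Contributions}

We prove Theorem~\ref{thm:main}, which contains the theorem of \citet{TBA19} with its original constants. There are two simplifications.
\begin{itemize}
\item \textbf{One polynomial replaces the theory of negative dependence.} It suffices to know that $t\mapsto\EE\prod_{i\in\cS}(t+z_i)$ has its roots in $(-\infty,0]$ when all $z_i\geq0$. This takes a few lines, because the polynomial is proportional to a coefficient of a characteristic polynomial. Comparing the product of the roots with their sum then controls both tails.
\item \textbf{Envelopes replace the continuity argument.} The original proof controls the estimator on a net, separately controls the total weight of the sample, and combines the two to leave the net. We instead bound the \emph{normalized} cost from above and below on each ball of the cover. The total weight never appears, and neither does the condition that was needed to control it.
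\end{itemize}

The individual devices are classical. The half-plane argument in Step~1 below is the usual way to show that determinantal polynomials and their derivatives are stable \citep[see][]{BB08}. Comparing the product and the sum of roots is familiar from the theory of hyperbolic polynomials \citep{Gar59,Gur08}. The resulting inequality~\eqref{eq:moment} is known, as it follows from the works in item~3. Step~2 is Chernoff's method, and Step~3 is bracketing \citep[Sections~2.4 and~2.7]{VW96}. Our contribution is the direct path through them, together with the choice of brackets that stay below the sensitivities.

\subsection{Organization of the paper}

Section~\ref{sec:background} fixes the setting and states the original theorem. Section~\ref{sec:thms} states the stronger version, derives the original from it, and gives the proof. Section~\ref{sec:conclusion} concludes. DPPs of random size are treated in Appendix~\ref{app:DPP}.

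\section{Background}
\label{sec:background}

\subsection{Problem considered}

The datapoints $x_1,\dots,x_n$ are identified with their indices in $[n]=\{1,\dots,n\}$. The parameter $\theta$ ranges over a metric space $(\Theta,d_\Theta)$. Point $i$ has cost $f_i(\theta)=f(x_i,\theta)\geq0$, and for some $\gamma>0$:
\[
\forall i,\ \forall\theta,\theta'\qquad |f_i(\theta)-f_i(\theta')|\leq\gamma\,d_\Theta(\theta,\theta').
\]
The total cost and the optimal average cost are
\[
L(\theta)=\sum_{i=1}^n f_i(\theta),\qquad \fopt=\frac1n\min_{\theta\in\Theta}L(\theta).
\]
As in \citet{TBA19}, the minimum is assumed to be positive. Given $\epsilon\in(0,1)$, we write $\eta$ for the least number of balls of $\Theta$ of radius $\epsilon\fopt/(6\gamma)$ that cover $\Theta$. We take $\eta$ finite, since the theorems are otherwise empty.

\subsection{Coresets and sensitivity}

Let $\cS$ be a random subset of $[n]$ with marginal probabilities $\pi_i=\PP(i\in\cS)>0$. Giving weight $1/\pi_i$ to point $i$ yields the unbiased estimator
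\[
\hat L(\theta)=\sum_{i\in\cS}\frac{f_i(\theta)}{\pi_i}.
\]

\begin{definition}[Coreset]
The sample $\cS$ is an $\epsilon$-coreset if $|\hat L(\theta)/L(\theta)-1|\leq\epsilon$ for every $\theta\in\Theta$.
\end{definition}

\begin{definition}[Sensitivity, \citealp{LS10}]
The sensitivity of point $i$ is $\sigma_i=\sup_{\theta\in\Theta}f_i(\theta)/L(\theta)$. The total sensitivity is $\mathfrak S=\sum_i\sigma_i$.
\end{definition}

For any fixed $\theta$ the ratios $f_i(\theta)/L(\theta)$ sum to one, so $\mathfrak S\geq1$.

\subsection{Determinantal Point Processes}

\begin{definition}[$m$-DPP, \citealp{KT12}]
Let $\ma L\in\mathbb R^{n\times n}$ be symmetric positive semi-definite, of rank at least $m\geq1$. The $m$-DPP with $L$-ensemble $\ma L$ is the random $m$-element subset $\cS$ of $[n]$ with law
\[
\PP(\cS=\cA)=\frac{\det(\ma L_\cA)}{Z}\quad\text{for }|\cA|=m,\qquad Z=\sum_{|\cA|=m}\det(\ma L_\cA),
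\]
where $\ma L_\cA$ is the principal submatrix indexed by $\cA$.
\end{definition}

Since $|\cS|=m$, the numbers $\bar\pi_i=\pi_i/m$ sum to one. The sample size will be governed by
\begin{equation}
\label{eq:R}
R=\max_i\frac{\sigma_i}{\bar\pi_i},\qquad\text{which satisfies}\qquad R=\sum_iR\,\bar\pi_i\geq\mathfrak S\geq1.
\end{equation}
The result to be proved is the following.

\begin{theorem}[\citealp{TBA19}, Section 3.1]
\label{thm:TBA}
Let $\cS$ be drawn from an $m$-DPP, and let $\epsilon,\delta\in(0,1)$. Suppose that $m\geq\max(m_1^*,m_2^*)$, where
\[
m_1^*=\frac{32}{\epsilon^2}R^2\log\frac{4\eta}{\delta},\qquad
m_2^*=\frac{32}{\epsilon^2}\left(\frac1{n\min_i\bar\pi_i}\right)^2\log\frac{4\eta}{\delta}.
\]
Then the probability that $\cS$ is an $\epsilon$-coreset exceeds $1-\delta$.
\end{theorem}

\subsection{Roots of derivatives}

We need only the half-plane case of the Gauss--Lucas theorem.

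\begin{lemma}[Gauss--Lucas]
\label{lem:GL}
If an open half-plane $\HH\subset\mathbb C$ contains all the roots of a non-constant polynomial $q$, then it contains all the roots of $q'$.
\end{lemma}

\begin{proof}
After an affine change of variable, $\HH=\{\operatorname{Re}s>0\}$. Let $s_j$ be the roots of $q$, with multiplicity. For $s\notin\HH$, every term of $q'(s)/q(s)=\sum_j(s-s_j)^{-1}$ has negative real part, so $q'(s)\neq0$.
\end{proof}

\section{Coreset theorems}
\label{sec:thms}

\subsection{$m$-Determinantal Point Processes for coresets}

\begin{theorem}[$m$-DPP for coresets, linear form]
\label{thm:main}
Let $\cS$ be drawn from an $m$-DPP, and let $\epsilon\in(0,1)$. Then
\[
\PP(\cS\text{ is not an $\epsilon$-coreset})\leq2\eta\exp\left(-\frac{m\epsilon^2}{16R}\right).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. We first record two consequences.

\begin{corollary}
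\label{cor:TBA}
Theorem~\ref{thm:TBA} holds, even without the condition $m\geq m_2^*$.
\end{corollary}

\begin{proof}
If $m\geq m_1^*$, then $m\epsilon^2/(16R)\geq2R\log(4\eta/\delta)\geq\log(4\eta/\delta)$ by Eq.~\eqref{eq:R}. The probability of failure is thus at most $\delta/2$.
\end{proof}

\begin{corollary}
\label{cor:opt}
Suppose that the marginals are proportional to upper bounds $b_i\geq\sigma_i$, and let $\delta\in(0,1)$. Then $\cS$ is an $\epsilon$-coreset with probability at least $1-\delta$ as soon as
\[
m\geq\frac{16}{\epsilon^2}\Big(\sum_ib_i\Big)\log\frac{2\eta}{\delta}.
\]
\end{corollary}

\begin{proof}
Here $\bar\pi_i=b_i/\sum_jb_j$, so $R\leq\sum_jb_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}
There are three steps:
\begin{enumerate}
\item we bound the expectation of a product over the sample;
\item we deduce a tail bound for one weighted sum;
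\item we apply it to two sums per ball of the cover.
\end{enumerate}

\noindent\textbf{Step 1} (Products over the sample). We show that, for all $z_1,\dots,z_n\geq0$,
\begin{equation}
\label{eq:moment}
\EE\prod_{i\in\cS}z_i\leq\exp\Big(\sum_{i=1}^n\pi_i(z_i-1)\Big).
\end{equation}
Consider the polynomial
\[
p(t)=\EE\prod_{i\in\cS}(t+z_i)=t^m+\Big(\sum_i\pi_iz_i\Big)t^{m-1}+\cdots.
\]
We claim that $p(t)\neq0$ for $t\in\mathbb C\setminus(-\infty,0]$. For such a $t$, the numbers $w_i=t+z_i$ all lie in the same open half-plane $\HH$: the upper or the lower one if $t$ is not real, and the right one if $t>0$. Write $\ma L=\ma B\ma B^\top$, where $\ma B\in\mathbb R^{n\times r}$ has independent columns and $r\geq m$. Set
\[
\ma W=\operatorname{diag}(w_1,\dots,w_n),\qquad
q(s)=\det(s\ma I_r-\ma B^\top\ma W\ma B)=s^{r-n}\det(s\ma I_n-\ma W\ma L).
\]
A root $s$ of $q$ is an eigenvalue of $\ma B^\top\ma W\ma B$. If $v\in\mathbb C^r$ is a corresponding unit eigenvector, then $\ma Bv\neq0$, so
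\[
s=v^*\ma B^\top\ma W\ma Bv=\sum_iw_i\,|(\ma Bv)_i|^2\in\HH.
\]
Since $0\notin\HH$, applying Lemma~\ref{lem:GL} $r-m$ times gives $q^{(r-m)}(0)\neq0$. In other words, the coefficient of $s^{r-m}$ in $q$ is non-zero. Expanding $\det(s\ma I_n-\ma W\ma L)$ in principal minors, this coefficient is
\[
(-1)^m\sum_{|\cA|=m}\det(\ma L_\cA)\prod_{i\in\cA}w_i=(-1)^mZ\,p(t),
\]
which proves the claim.

Hence $p(t)=\prod_{j=1}^m(t+a_j)$ with all $a_j\geq0$ and $\sum_ja_j=\sum_i\pi_iz_i$. Using $a\leq e^{a-1}$ and $m=\sum_i\pi_i$, we obtain Eq.~\eqref{eq:moment}:
\[
\EE\prod_{i\in\cS}z_i=p(0)=\prod_ja_j\leq\exp\Big(\sum_ja_j-m\Big)=\exp\Big(\sum_i\pi_i(z_i-1)\Big).
\]

\medskip
\noindent\textbf{Step 2} (Chernoff bound). Let $\rho=R/m=\max_i\sigma_i/\pi_i$. For a vector $h$ with $0\leq h_i\leq\sigma_i$, write
\[
T(h)=\sum_{i=1}^nh_i,\qquad \hat T(h)=\sum_{i\in\cS}\frac{h_i}{\pi_i}.
\]
Let $|\tau|\leq1$. The numbers $y_i=h_i/(\rho\pi_i)$ lie in $[0,1]$, so convexity gives $e^{\tau y_i}-1\leq y_i(e^\tau-1)\leq y_i(\tau+\tau^2)$. Taking $z_i=e^{\tau y_i}$ in Eq.~\eqref{eq:moment} therefore yields
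\[
\EE\exp\left(\frac{\tau}{\rho}\big(\hat T(h)-T(h)\big)\right)\leq\exp\left(\frac{\tau^2}{\rho}T(h)\right).
\]
If $T(h)\leq7/5$, Markov's inequality with $\tau=\pm\epsilon/4$ gives, for each choice of sign,
\begin{equation}
\label{eq:tail}
\PP\left(\pm\big(\hat T(h)-T(h)\big)\geq\frac{3\epsilon}5\right)
\leq\exp\left(\frac{7\epsilon^2}{80\rho}-\frac{3\epsilon^2}{20\rho}\right)
=\exp\left(-\frac{\epsilon^2}{16\rho}\right).
\end{equation}

\medskip
\noindent\textbf{Step 3} (Envelopes). Let $\cB$ be one of the $\eta$ balls of the cover, with center $c$, and define
\[
\ell_i=\inf_{\theta\in\cB}\frac{f_i(\theta)}{L(\theta)},\qquad
u_i=\sup_{\theta\in\cB}\frac{f_i(\theta)}{L(\theta)}.
\]
Then $0\leq\ell_i\leq u_i\leq\sigma_i$ and, whatever the sample,
\begin{equation}
\label{eq:sandwich}
\forall\theta\in\cB\qquad\hat T(\ell)\leq\frac{\hat L(\theta)}{L(\theta)}\leq\hat T(u).
\end{equation}
Let $\Delta=\epsilon L(c)/(6n)$, which is at least $\epsilon\fopt/6$. On $\cB$, the Lipschitz property keeps $f_i$ within $\Delta$ of $f_i(c)$, and hence $L$ within $n\Delta$ of $L(c)$. As $f_i\geq0$, it follows that
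\[
\frac{f_i(c)-\Delta}{L(c)+n\Delta}\leq\ell_i\leq u_i\leq\frac{f_i(c)+\Delta}{L(c)-n\Delta}.
\]
Summing over $i$:
\begin{equation}
\label{eq:mass}
1-\frac{2\epsilon}5\leq\frac{6-\epsilon}{6+\epsilon}\leq T(\ell)\leq T(u)\leq\frac{6+\epsilon}{6-\epsilon}\leq1+\frac{2\epsilon}5\leq\frac75.
\end{equation}

\medskip
\noindent\textbf{Concluding the proof.} Suppose that $|\hat L(\theta)/L(\theta)-1|>\epsilon$ for some $\theta\in\cB$. By Eqs.~\eqref{eq:sandwich} and~\eqref{eq:mass}, either $\hat T(u)-T(u)>3\epsilon/5$ or $T(\ell)-\hat T(\ell)>3\epsilon/5$. Eq.~\eqref{eq:tail} applies to both events. Adding over the $\eta$ balls, the probability of failure is at most $2\eta\exp(-\epsilon^2/(16\rho))$, with $\rho=R/m$.
\end{proof}

\subsection{Links with the original proof and with the iid case}

\begin{enumerate}
\item \emph{Why $m_2^*$ disappears.} Moving from the center of a ball to another of its points changes $\hat L$ by up to $\Delta\sum_{i\in\cS}1/\pi_i$. Controlling this sum on its own is what requires a lower bound on every $\pi_i$. It amounts to using the envelope $f_i(c)+\Delta$, which after normalization can be far larger than $\sigma_i$. The envelope $u_i$ never exceeds $\sigma_i$. In particular, the assumption $n\min_i\sigma_i\geq1$, under which \citet{TBA19} discard $m_2^*$, is not needed. Nor is the extra term in their bound for linear regression.

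\item \emph{Why $R^2$ becomes $R$.} Azuma's inequality sees only the range of the summands, whereas Step~2 also uses their mean. The Chernoff bound for negatively associated variables would give the same gain. With $b_i=\sigma_i$, Corollary~\ref{cor:opt} has $\mathfrak S$ in place of $\mathfrak S^2$, in line with the nearly linear dependence known for iid sampling \citep{BFL16}.

\item \emph{What the theorem does not say.} For $m$ iid draws from $\bar\pi$, the left-hand side of Eq.~\eqref{eq:moment} becomes $(\sum_i\bar\pi_iz_i)^m$, which obeys the same bound. Theorem~\ref{thm:main} thus holds for iid sampling too, with points counted with multiplicity. Like the original theorem, it does not show that repulsion helps. For results of that kind, see \citet{BGST24}.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

The coreset theorem for $m$-DPPs uses a single property of the sampling scheme, namely Eq.~\eqref{eq:moment}, and this property follows from the Gauss--Lucas theorem applied to a characteristic polynomial. The rest of the proof is one Chernoff bound and one union bound. The theorem of \citet{TBA19} is recovered in full, with a smaller sample size and one condition fewer.

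\appendix

\section{Coreset results for DPPs}
\label{app:DPP}

Let $\ma K$ be a real symmetric matrix with $0\preceq\ma K\preceq\ma I$. A DPP with marginal kernel $\ma K$ is a random set $\cS$ such that $\PP(\cA\subseteq\cS)=\det(\ma K_\cA)$ for all $\cA\subseteq[n]$. The DPP with $L$-ensemble $\ma L$ is the case $\ma K=\ma L(\ma I+\ma L)^{-1}$ \citep{KT12}. Suppose that $\pi_i=\ma K_{ii}>0$ for all $i$. Let $\mu=\sum_i\pi_i$ be the expected size of $\cS$, and define $R$ by Eq.~\eqref{eq:R} with $\bar\pi_i=\pi_i/\mu$.

\begin{theorem}[DPP for coresets, linear form]
For $\epsilon\in(0,1)$, the probability that $\cS$ is not an $\epsilon$-coreset is at most $2\eta\exp(-\mu\epsilon^2/(16R))$.
\end{theorem}

\begin{proof}
Only Eq.~\eqref{eq:moment} needs checking, since the rest of Section~\ref{sec:proof} applies with $\rho=R/\mu$. Let $\ma D=\operatorname{diag}(z_1,\dots,z_n)$. Expanding $\prod_{i\in\cS}(1+(z_i-1))$ gives the classical formula
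\[
\EE\prod_{i\in\cS}z_i=\sum_{\cA\subseteq[n]}\det(\ma K_\cA)\prod_{i\in\cA}(z_i-1)=\det\big(\ma I+(\ma D-\ma I)\ma K\big)=\det\ma M,
\]
where $\ma M=\ma I-\ma K+\ma K^{1/2}\ma D\ma K^{1/2}$ is positive semi-definite. Applying $a\leq e^{a-1}$ to its eigenvalues, we get $\det\ma M\leq\exp(\operatorname{Tr}\ma M-n)=\exp(\sum_i\pi_i(z_i-1))$.
\end{proof}

The theorem in Appendix~B of \citet{TBA19} assumes, among other things, that $\mu\geq32\epsilon^{-2}(\epsilon R+4R^2)\log(10\eta/\delta)$. This exceeds $32\epsilon^{-2}R^2\log(4\eta/\delta)$, so that theorem follows by the computation in Corollary~\ref{cor:TBA}.

\end{document}
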